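\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\strank}{\operatorname{st.rank}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title[Column Subset Selection from a Sketch]{Column Subset Selection and Kadison--Singer Partitions\\ from a Sketch with $O(\log^2 n)$ Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

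\begin{abstract}
A matrix with $n$ unit-norm columns and squared spectral norm at most $K$ can be partitioned into $O(K)$ well-conditioned column submatrices. This consequence of the solution of the Kadison--Singer problem contains the column selection theorem of Bourgain and Tzafriri. We determine how many linear combinations of the rows of a real matrix an algorithm must see to find such a partition, when it is given $K$.

The answer is $\Theta(\log^2 n)$. One Gaussian sketch with $O(\log^2 n)$ rows suffices with high probability, although the blocks may have far more columns than the sketch has rows. The decoder takes quasi-polynomial time, and it takes polynomial time if the sketch has $O(\log^3 n)$ rows. Conversely, order $\log^2 n$ row combinations are necessary even to select one large block, and even when they are chosen adaptively. The upper bound rests on two further results. The first shows that approximate agreement of two Gram matrices on all sets of $O(\log n)$ columns extends to large random sets. The second constructs Kadison--Singer partitions that are nearly as unpredictable as uniformly random partitions.
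\end{abstract}

\maketitle

\section{Introduction}

The goal of \emph{column subset selection} is to find many columns of a matrix that are far from linearly dependent. In \emph{column paving}, we must divide all the columns among a few sets of this kind. Pavings supply, for example, the blocks of iterative least-squares solvers~\cite{NT14}.

A common way to save work is to replace the $m\times n$ matrix $A$ by a \emph{sketch} $\Omega A$, where $\Omega$ is a random matrix with $k\ll m$ rows, and to select columns that are well conditioned in the sketch~\cite{MT20}. This approach needs $k\geq s$ to select $s$ columns, because any $k+1$ columns of the sketch are dependent. We show that the information needed for the selection is already present in an exponentially smaller sketch.

We first fix notation. All matrices are real, logarithms are natural, and $n\geq2$. The symbol $\norm{\cdot}$ denotes the Euclidean norm or the spectral norm, and $\norm{x}_0$ counts nonzero entries. A matrix is \emph{standardized} if its columns $a_1,\dots,a_n$ are unit vectors. Its \emph{stable rank} is then $\strank(A)=n/\norm{A}^2$. We write $A_\tau$ for a column submatrix and $H_{\tau\times\tau}$ for a principal submatrix. The \emph{condition number} $\kappa(A)$ is the ratio of the largest to the smallest value of $\norm{Ax}$ over unit vectors. A \emph{$\delta$-random} set contains each index independently with probability $\delta$. A \emph{Gaussian sketching matrix} has $k$ rows and independent $N(0,1/k)$ entries. The upright letters $\cc,\CC$ denote positive universal constants, which keep their values only when they carry subscripts.

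The benchmark is a consequence of the solution of the Kadison--Singer problem by Marcus, Spielman, and Srivastava~\cite{MSS15}. See~\cite{BCMS19} for this form.

\begin{thm}[Kadison--Singer partition]\label{thm:ks}
The columns of a standardized matrix $A$ can be partitioned into at most $\CC\norm{A}^2$ sets $\tau$, each with $\kappa(A_\tau)\leq\sqrt3$.
\end{thm}

The number of sets has the best possible order for every $A$, since $\norm{A}^2\leq\sum_\tau\norm{A_\tau}^2$. The largest set has at least $\cc\cdot\strank(A)$ elements, which recovers the theorem of Bourgain and Tzafriri~\cite{BT87,BT91}.

Tropp~\cite{Tro09} gave a polynomial-time algorithm for that single set, using random sampling and Grothendieck factorization. Deterministic selection algorithms followed~\cite{SS12,You14}. Polynomial-time algorithms for the Kadison--Singer problem itself are recent~\cite{EJ26,Kat26,SY26,JSS26,Ban27}. All of these methods compute with the actual columns or with their Gram matrix.

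\subsection{Contributions}

Our main result recovers the whole partition from a small sketch.

\begin{thm}\label{thm:main}
Suppose $A$ is standardized with $n$ columns, and $K\geq\norm{A}^2$. Let $\Omega$ be a Gaussian sketching matrix with $k=\lceil\CC\log^2 n\rceil$ rows. There is a randomized algorithm that reads only $\Omega A$ and $K$ and, with probability at least $1-1/n$, partitions the columns into at most $\CC K$ sets $\tau$, each with
$$
\kappa(A_\tau)\leq\sqrt3 .
$$
It runs in time $n^{O(\log n)}$. With $k=\lceil\CC\log^3 n\rceil$, it can be run in polynomial time.
\end{thm}

Running times refer to real arithmetic, with symmetric eigendecomposition as a polynomial-time primitive. Convex programs are solved only to inverse-polynomial accuracy.

The sketch is linear and is drawn without looking at $A$. It can therefore be accumulated in one pass over a stream of updates to the entries. If different parties hold the columns and share $\Omega$, each sends one message of $O(\log^2 n)$ numbers. For a single set, the sketch size is independent of both dimensions of $A$.

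\begin{cor}\label{cor:select}
Suppose $A$ is standardized, and we are given $s$ with $2\leq s\leq\strank(A)$. From a Gaussian sketch with $\lceil\CC\log^2 s\rceil$ rows, we can find, with probability at least $3/4$, a set $\tau$ with
$$
|\tau|\geq\cc s\quad\text{and}\quad\kappa(A_\tau)\leq\sqrt3 .
$$
Only $O(s\log s)$ columns of the sketch are read. With $\lceil\CC\log^3 s\rceil$ rows, these columns can be processed in time polynomial in $s$.
\end{cor}

The squared logarithm cannot be improved. This remains true if we ask only for a bound on $\norm{A_\tau}$, which is at most $\kappa(A_\tau)$ for a standardized matrix.

\begin{thm}\label{thm:lower}
For $0<c\leq1$ and $Q\geq1$, there are $K\geq1$ and $c'>0$ such that the following holds for all large $n$. Consider any randomized algorithm that observes at most $c'\log^2 n$ products $\omega^TA$, with the vectors $\omega$ chosen adaptively, and then returns a set $\tau$. There is a standardized $n^3\times n$ matrix $A$ with $\norm{A}^2\leq K$ for which
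$$
\Prob\bigl\{|\tau|\geq cn/K\ \text{ and }\ \norm{A_\tau}\leq Q\bigr\}\leq1/4 .
$$
\end{thm}

The proofs yield several other results.
\begin{itemize}
\item The norm of a random principal submatrix is controlled by submatrices of logarithmic size (Corollary~\ref{cor:random-paving}). This sharpens the random paving theorem of~\cite{BT91,Tro08}.
\item A Kadison--Singer partition into $r$ sets of bounded norm can be sampled so that any $w$ given columns land in given sets with probability at most $(2/r)^w$ (Theorem~\ref{thm:spread}).
\item A symmetric contraction with zero diagonal can be paved, to any fixed accuracy, from $O(\log^2 n)$ nonadaptive matrix--vector products (Theorem~\ref{thm:anderson}).
\end{itemize}

\subsection{Overview}

Section~\ref{sec:restrict} explains the approach and compares two matrices on a random set of columns. Section~\ref{sec:spread} constructs the random Kadison--Singer partition and extends the comparison to it. Section~\ref{sec:alg} assembles the algorithm. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:future} lists open questions. The two main technical arguments appear in Appendices~\ref{app:restrict} and~\ref{app:walk}.

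\section{Random Submatrices and Small Submatrices}\label{sec:restrict}

\subsection{Intuitions}

A sketch with $O(p\log n)$ rows preserves the geometry of every set of $p$ columns. We can therefore fit a \emph{model} $B$, a standardized matrix of controlled norm that agrees with $A$ on all such sets. The model may be badly wrong about large sets, so a partition that is good for $B$ need not be good for $A$.

A uniformly random partition fails for a different reason. As Tropp observed with the matrix $[\,I\;\; I\,]$, random sampling tends to keep some duplicate columns together~\cite[Sec.~2.1]{Tro09}. But duplicates are visible in the model. We will see that, on a sufficiently sparse random set, the model is approximately right about \emph{every} linear combination of columns, as soon as $p$ has order $\log n$.

It remains to find a partition that is good for $B$ and also random enough. Intersecting a good partition with a random one gives about $K^2$ sets. To obtain $O(K)$ sets, we need one partition with both properties.

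\subsection{A restriction inequality}

The next theorem is proved in Appendix~\ref{app:restrict}. In its hypothesis, think of $u$ as a sparse vector and $w$ as a small dense perturbation.

\begin{thm}\label{thm:restrict}
Let $M$ be a symmetric $n\times n$ matrix. Suppose $\alpha,\gamma\geq0$ and $\beta>0$ satisfy
\begin{equation}\label{eq:hyp}
\ip{u+\rho w}{M(u+w)}\leq(\alpha+\beta\norm{u}_0)\norm{u}^2+\gamma\norm{w}^2
\end{equation}
for all $u,w\in\R^n$ and $1\leq\rho\leq\ee$. If $\sigma$ is $\delta$-random with $0<\delta<1$, then, for $t\geq0$,
$$
\Prob\bigl\{\lambda_{\max}(M_{\sigma\times\sigma})\geq\alpha+\gamma\delta+\beta(1+t)\bigr\}\leq\delta n\,\ee^{-t}.
$$
The event is understood not to occur when $\sigma$ is empty.
\end{thm}

For example, let $M=A^TA$ with $A$ standardized. The left side of~\eqref{eq:hyp} is at most $2\norm{Au}^2+7\norm{Aw}^2$, and $\norm{Au}^2\leq\norm{u}_0\norm{u}^2$. We recover a form of Rudelson's estimate~\cite{Rud99}:
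\begin{equation}\label{eq:rudelson}
\Prob\bigl\{\norm{A_\sigma}^2\geq7\delta\norm{A}^2+2(1+t)\bigr\}\leq\delta n\,\ee^{-t}.
\end{equation}
What matters for us is that $M$ may also be indefinite.

To verify~\eqref{eq:hyp} from information about small sets, we use Maurey's empirical method in the form given by Oliveira~\cite{Oli16}.

\begin{prop}\label{prop:maurey}
Let $p\geq2$ be an integer, and let $N$ be symmetric with diagonal entries at least $-d$, where $d\geq0$. If $\ip{v}{Nv}\leq0$ whenever $\norm{v}_0\leq p$, then every $u$ satisfies
$$
\ip{u}{Nu}\leq\frac{d}{p-1}\norm{u}_0\norm{u}^2 .
$$
\end{prop}

\begin{proof}
Assume $\norm{u}_1=1$. Let $v$ be the average of $p$ independent vectors, each equal to $\operatorname{sign}(u_i)e_i$ with probability $|u_i|$. Then
$0\geq\E\ip{v}{Nv}\geq(1-1/p)\ip{u}{Nu}-d/p$.
Finally, $1=\norm{u}_1^2\leq\norm{u}_0\norm{u}^2$.
\end{proof}

\subsection{Comparing two matrices}

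We say that standardized matrices $A$ and $B$ with $n$ columns \emph{$(p,\eps)$-agree} if
$$
\bigl|\norm{Ax}^2-\norm{Bx}^2\bigr|\leq\eps\bigl(\norm{Ax}^2+\norm{Bx}^2+\norm{x}^2\bigr)
\quad\text{whenever }\norm{x}_0\leq p .
$$
This property passes to the pair $A_\tau,B_\tau$ for every $\tau$.

\begin{thm}\label{thm:compare}
Suppose $A$ and $B$ $(p,\eps)$-agree, where $p\geq2$ and $0<\eps\leq1/2$, and suppose $\norm{A}^2,\norm{B}^2\leq K$. Let $\sigma$ be $\delta$-random with $0<\delta<1$. Except with probability $2\delta n\ee^{2-p}$, every $x$ supported on $\sigma$ satisfies
$$
\bigl|\norm{Ax}^2-\norm{Bx}^2\bigr|\leq2\eps\bigl(\norm{Ax}^2+\norm{Bx}^2\bigr)+\Bigl(5\eps+\frac{60K\delta}{\eps}\Bigr)\norm{x}^2 .
$$
\end{thm}

\begin{proof}
Put $D=A^TA-B^TB$ and $E=A^TA+B^TB+I$, and write $\norm{x}_E^2=\ip{x}{Ex}$. Then $-E\preceq D\preceq E$ and $\norm{E}\leq3K$. Fix a sign and let $M=\pm D-2\eps E$. The matrix $\pm D-\eps E$ has diagonal entries $-3\eps$, so Proposition~\ref{prop:maurey} gives
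$$
\ip{u}{Mu}\leq-\eps\norm{u}_E^2+\frac{3\eps}{p-1}\norm{u}_0\norm{u}^2 .
$$
Since $-2E\preceq M\preceq2E$, the remaining terms in~\eqref{eq:hyp} obey
$$
(1+\rho)\ip{u}{Mw}+\rho\ip{w}{Mw}\leq8\norm{u}_E\norm{w}_E+6\norm{w}_E^2
\leq\eps\norm{u}_E^2+\frac{19}{\eps}\norm{w}_E^2 .
$$
Thus~\eqref{eq:hyp} holds with $\alpha=0$, $\beta=3\eps/(p-1)$, and $\gamma=60K/\eps$. Apply Theorem~\ref{thm:restrict} with $t=p-2$ to both signs.
\end{proof}

\subsection{Random paving}

The same reasoning applies to a single matrix with zero diagonal.

\begin{cor}\label{cor:random-paving}
Let $H$ be a symmetric $n\times n$ matrix with zero diagonal, let $p\geq2$, and put $L=\max_{|S|\leq p}\norm{H_{S\times S}}$. If $\sigma$ is $\delta$-random with $0<\delta<1$, then, except with probability $2\delta n\ee^{2-p}$,
$$
\norm{H_{\sigma\times\sigma}}\leq2L+7\sqrt\delta\,\norm{H}.
$$
\end{cor}

\begin{proof}
Assume $\norm{H}=1$, so that $L>0$. Apply Proposition~\ref{prop:maurey} to $\pm H-LI$. For $M=\pm H$, the terms of~\eqref{eq:hyp} that involve $w$ total at most
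$$
4\norm{u}\norm{w}+3\norm{w}^2\leq2\sqrt\delta\norm{u}^2+(2/\sqrt\delta+3)\norm{w}^2 .
$$
Use Theorem~\ref{thm:restrict} with $\alpha=L+2\sqrt\delta$, $\beta=L/(p-1)$, $\gamma=2/\sqrt\delta+3$, and $t=p-2$.
\end{proof}

In particular, suppose $\norm{H}\leq1$ and the entries are at most $\cc\eps/\log n$ in magnitude. With high probability, a uniformly random partition into $O(\eps^{-2})$ sets has $\norm{H_{\tau\times\tau}}\leq\eps$ for every set $\tau$. The random paving theorem in~\cite{BT91,Tro08} assumes entries of order $(\log n)^{-1-\gamma}$ for a fixed $\gamma>0$.

\section{Spread Kadison--Singer Partitions}\label{sec:spread}

\subsection{Signs and partitions}

The following theorem is proved in Appendix~\ref{app:walk}.

\begin{thm}\label{thm:signs}
Suppose $\sum_{i=1}^n\norm{v_i}^2v_iv_i^T\preceq I$ and $0<\eps\leq1/2$. A randomized algorithm, polynomial in the input size and $1/\eps$, produces signs $x_i\in\{\pm1\}$ such that
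$$
\Bigl\lVert\sum\nolimits_ix_iv_iv_i^T\Bigr\rVert\leq61/\eps
$$
always. For every set $W$ and all signs $z_i$,
$$
\Prob\{x_i=z_i\text{ for all }i\in W\}\leq(\ee^{4\eps}/2)^{|W|}.
$$
\end{thm}

The first conclusion alone is known, with a universal constant in place of $61/\eps$; see~\cite{EJ26,Ban27}. Akbas and Sra~\cite{AS26} approach the abundance of good signings through small-ball inequalities. Here we need an upper bound on every marginal of an efficient sampler, with a base close enough to $1/2$ to survive repeated halving. Distributions with marginal bounds of this type are called \emph{spread}.

\begin{thm}\label{thm:spread}
Suppose the $n$ columns of $B$ have norm at most one, and $\norm{B}^2\leq K$ with $K\geq1$. There are an integer $r$ with $K/\CC_0\leq r\leq K$ and a random labeling $f:\{1,\dots,n\}\to\{1,\dots,r\}$ with two properties.
\begin{enumerate}
\item Each class $\tau=f^{-1}(j)$ always satisfies $\norm{B_\tau}^2\leq\CC_0$.
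\item For every $W$ and all labels $j_i$, we have $\Prob\{f(i)=j_i\text{ for all }i\in W\}\leq(2/r)^{|W|}$.
\end{enumerate}
The labeling can be sampled in time polynomial in the input size and $K$.
\end{thm}

\begin{proof}
Put $K_d=2^{-d}K$ and $\eps_d=K_d^{-1/4}$. Let $D\geq0$ be the first index with $K_D<10^{12}$, and let $r=2^D$. Summing a geometric series gives $\sum_{d<D}\eps_d\leq1/88$. We halve every class $D$ times, maintaining at level $d$ that
$$
\norm{B_\tau}^2\leq K_d\Bigl(1+88\sum\nolimits_{l<d}\eps_l\Bigr)\leq2K_d .
$$
To split a class at level $d$, apply Theorem~\ref{thm:signs} to the vectors $(2K_d)^{-1/4}b_i$ with $\eps=\eps_d$ and fresh randomness. Each sign class has squared norm at most
$$
\frac12\norm{B_\tau}^2+\frac{61\sqrt{2K_d}}{2\eps_d}\leq\frac12\norm{B_\tau}^2+88\eps_dK_{d+1}.
$$
This proves the first property with $\CC_0=2\cdot10^{12}$.

A label prescribes one sign at every level. Conditioning level by level bounds the probability in the second property by $\prod_{d<D}(\ee^{4\eps_d}/2)^{|W|}\leq(2/r)^{|W|}$.
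\end{proof}

\subsection{From independent sampling to spread sampling}

The classes in Theorem~\ref{thm:spread} are not $\delta$-random sets, so Theorem~\ref{thm:compare} does not apply to them directly. The link is Talagrand's selector process conjecture, proved by Park and Pham~\cite{PP24}.

\begin{thm}[Park--Pham]\label{thm:pp}
Let $X$ be finite, let $\Lambda\subset[0,\infty)^X$, and define $F(Z)=\sup_{\lambda\in\Lambda}\sum_{x\in Z}\lambda_x$ for $Z\subset X$. Let $X_\delta$ be $\delta$-random with $0<\delta<1$, and assume $0<\E F(X_\delta)<\infty$. There is a family $\mathcal G$ of subsets of $X$ with
$$
\sum\nolimits_{W\in\mathcal G}\delta^{|W|}\leq1/2
$$
such that every $Z$ with $F(Z)\geq\CC\,\E F(X_\delta)$ contains a member of $\mathcal G$.
\end{thm}

From now on, set $p=\lceil20\log n\rceil$.

\begin{prop}\label{prop:transfer}
Suppose $A$ and $B$ $(p,0.01)$-agree and $\norm{A}^2,\norm{B}^2\leq K\leq2n$. Apply Theorem~\ref{thm:spread} to $B$ and $K$. Except with probability $1/(4n)$, every class satisfies $\norm{A_\tau}^2\leq\CC_1$.
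\end{prop}

\begin{proof}
If $r\leq2$, then $\norm{A}^2\leq2\CC_0$ and we are done. Otherwise put $\delta=2/r<1$, so that $K\delta\leq2\CC_0$. Call a set $\tau$ \emph{good} if $\norm{B_\tau}^2\leq\CC_0$. Subsets of good sets are good.

Let $T=4n$, and let $X$ consist of the triples $(i,j,l)$ with $i\leq n$, $j\leq r$, and $l\leq T$. For $Z\subset X$, write $Z_{jl}=\{i:(i,j,l)\in Z\}$ and define
$$
F(Z)=\max_{j,l}\ \max_{\text{good }\tau\subset Z_{jl}}\norm{A_\tau}^2
=\max_{j,l}\ \max_{\text{good }\tau}\ \max_{\norm{u}=1}\ \sum_{i\in\tau\cap Z_{jl}}\ip{u}{a_i}^2 .
$$
The second expression has the form required by Theorem~\ref{thm:pp}.

When $Z=X_\delta$, each $Z_{jl}$ is $\delta$-random. If the conclusion of Theorem~\ref{thm:compare} holds on $Z_{jl}$, then all its good subsets satisfy
$$
0.98\norm{A_\tau}^2\leq1.02\,\CC_0+0.05+12000\,\CC_0 .
$$
Also, $F\leq K$ always, and singletons are good. Hence
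$$
0<\E F(X_\delta)\leq\CC+K\cdot rT\cdot2n\ee^{2-p}\leq\CC+1 .
$$
Theorem~\ref{thm:pp} provides a universal $\CC_1\geq2\CC_0$ and a family $\mathcal G$ such that every $Z$ with $F(Z)>\CC_1$ contains a member of $\mathcal G$.

Now draw independent labelings $f_1,\dots,f_T$, and let $Z$ be the set of all triples $(i,f_l(i),l)$. Then $\Prob\{W\subset Z\}\leq\delta^{|W|}$ for every $W\subset X$. A union bound over $\mathcal G$ gives $\Prob\{F(Z)\leq\CC_1\}\geq1/2$. Every class of every labeling is good. So, if one labeling fails with probability $q$, then $(1-q)^T\geq1/2$. It follows that $q\leq1/T$.
\end{proof}

\subsection{Paving a known matrix}

We also need a routine reduction from paving to partitions with bounded norm.

\begin{prop}\label{prop:pave}
Let $H$ be symmetric with zero diagonal, and let $0<\eta<1$. In time polynomial in the input size and $1/\eta$, we can find a partition into $O(\eta^{-4})$ sets with $\norm{H_{\tau\times\tau}}\leq\eta\norm{H}$.
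\end{prop}

\begin{proof}
Assume $\norm{H}=1$, and start with any partition into $q=\lceil2\CC_0/\eta^2\rceil$ classes, some possibly empty. Give the pair $\{i,j\}$ the weight $h_{ij}^2$. The weights at each index total at most one. If an index has weight more than $2/q$ within its class, move it to a class where it has weight at most $1/q$. The total weight within classes drops by more than $1/q$, so there are at most $nq$ moves.

For each resulting class $T$, the matrix $\sqrt{q/2}\,H_{T\times T}$ has columns of norm at most one and squared norm at most $q/2$. Theorem~\ref{thm:spread} divides $T$ into at most $q/2$ sets with $\norm{H_{\tau\times\tau}}^2\leq2\CC_0/q\leq\eta^2$.
\end{proof}

\section{An Algorithm for Partitioning from a Sketch}\label{sec:alg}

\subsection{A model via convex optimization}\label{sec:model}

We use the standard Gaussian embedding bound~\cite[Thm.~4.6.1]{Ver18}. If $V$ is a fixed subspace of dimension $d$, $0<\eta<1$, and $k\geq\CC\eta^{-2}(d+t)$, then, except with probability $2\ee^{-t}$,
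\begin{equation}\label{eq:embed}
|\ip{\Omega y}{\Omega z}-\ip{y}{z}|\leq\eta\norm{y}\norm{z}\quad\text{for all }y,z\in V .
\end{equation}

Let $Y=\Omega A$ and $\eps=0.01$. We seek a symmetric matrix $\Gamma$ with unit diagonal such that $0\preceq\Gamma\preceq2KI$ and
\begin{equation}\label{eq:fit}
\pm(\Gamma-Y^TY)_{S\times S}\preceq\frac\eps2(\Gamma+I)_{S\times S}\quad\text{whenever }|S|\leq p .
\end{equation}
This is a semidefinite program of size $n^{O(\log n)}$. For a program of polynomial size, replace~\eqref{eq:fit} by the stronger constraints
\begin{equation}\label{eq:fit-fast}
|(\Gamma-Y^TY)_{ij}|\leq\frac{\eps}{2p}\quad\text{for all }i,j .
\end{equation}

For the first program, apply~\eqref{eq:embed} with $\eta=\eps/4$ to the span of each set of at most $p$ columns. A union bound requires $k=O(p\log n)$. For the second, apply it with $\eta=\eps/(4p)$ to each pair of columns, which requires $k=O(p^2\log n)$. In either case, $A^TA$ is feasible except with probability $1/(4n)$. On the same event, $(1-\theta)A^TA+\theta I$ with $\theta=\eps/(100p)$ satisfies all the inequalities with an inverse-polynomial margin. The ellipsoid method therefore finds a feasible $\Gamma$ in time polynomial in the size of the program.

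Set $B=\Gamma^{1/2}$. This matrix is standardized, and $\norm{B}^2\leq2K$. Both $A^TA$ and $B^TB$ satisfy~\eqref{eq:fit}, so the triangle inequality shows that $A$ and $B$ $(p,0.01)$-agree.

\subsection{Proof of Theorem~\ref{thm:main}}

Since $\norm{A}^2\leq n$, we may assume $K\leq n$. The procedure is as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textsc{Sketch-Partition}$(Y,K)$

\smallskip
\textbf{Input:} A sketch $Y=\Omega A$ and a bound $K\geq\norm{A}^2$.

\textbf{Output:} A partition of $\{1,\dots,n\}$.
\begin{enumerate}
\item Fit a model $B$ as in Section~\ref{sec:model}. If none is found, report failure.
\item Partition the indices by applying Theorem~\ref{thm:spread} to $B$ and $2K$.
\item Refine each class $\tau$ by applying Proposition~\ref{prop:pave} to $B_\tau^TB_\tau-I$ with $\eta=1/(4\CC_0)$.
\item Split each resulting set by giving its indices independent uniform labels from a list of $r'=\lceil6\cdot10^5\,\CC_1\rceil$ labels. Return the nonempty sets.
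\end{enumerate}
\end{minipage}}
\end{center}

Step 2 produces at most $2K$ sets, and each later step multiplies their number by at most a constant. Steps 2--4 take polynomial time.

Condition on a sketch for which the event of Section~\ref{sec:model} holds. By Proposition~\ref{prop:transfer}, except with probability $1/(4n)$, every class from Step 2 has $\norm{A_\tau}^2,\norm{B_\tau}^2\leq\CC_1$. These bounds pass to subsets. After Step 3, each unit vector $x$ supported on one set also satisfies $3/4\leq\norm{Bx}^2\leq5/4$.

Fix a set $\tau$ from Step 3. Each of its $r'$ pieces in Step 4 is a $(1/r')$-random subset. Apply Theorem~\ref{thm:compare} to $A_\tau$ and $B_\tau$, with $\CC_1$ in place of $K$. Summed over all sets and pieces, the failure probability is at most $2n\ee^{2-p}\leq1/(4n)$. Outside this event, every unit vector $x$ supported on a final piece satisfies
$$
\bigl|\norm{Ax}^2-\norm{Bx}^2\bigr|\leq0.02\bigl(\norm{Ax}^2+\norm{Bx}^2\bigr)+0.06 .
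$$
Hence $1/2\leq\norm{Ax}^2\leq3/2$, and the piece has condition number at most $\sqrt3$. The three failure probabilities total less than $1/n$. \qed

\subsection{Proof of Corollary~\ref{cor:select}}

If $s$ is below a universal constant, return one column. Otherwise, note that $s\leq n$ and $\norm{A}^2\leq n/s$. If $n\leq2s\log s$, apply Theorem~\ref{thm:main} with $K=n/s$ and return the largest set.

In the remaining case, draw a $\delta$-random set $\sigma$ with $\delta n=s\log s$. Chebyshev's inequality and~\eqref{eq:rudelson}, with $t=3\log s$, show that
$$
\tfrac12s\log s\leq|\sigma|\leq2s\log s\quad\text{and}\quad\norm{A_\sigma}^2\leq15\log s
$$
with probability $1-O(1/s)$. Report failure if $|\sigma|$ is outside this range. Otherwise apply Theorem~\ref{thm:main} to $\Omega A_\sigma$ with $K=15\log s$. The largest set has at least $\cc s$ elements. \qed

\subsection{Paving a symmetric matrix}

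The paving form of the Kadison--Singer problem admits the same treatment.

\begin{thm}\label{thm:anderson}
Let $H$ be a symmetric $n\times n$ matrix with zero diagonal and $\norm{H}\leq1$, and let $0<\eps<1$. Let $\Omega$ be a Gaussian sketching matrix with $\lceil\CC\eps^{-2}\log^2n\rceil$ rows. From $\Omega$ and $\Omega H$ we can find, with probability at least $1-1/n$, a partition into $O(\eps^{-6})$ sets with $\norm{H_{\tau\times\tau}}\leq\eps$. With $\lceil\CC\eps^{-2}\log^3n\rceil$ rows, this takes time polynomial in $n$ and $1/\eps$.
\end{thm}

\begin{proof}
Put $\eta=\eps/20$, and let $\widehat H$ be the symmetric part of $\Omega^T\Omega H$. Apply~\eqref{eq:embed} to $\operatorname{span}\{e_i,He_i:i\in S\}$ for each $|S|\leq p$. Except with probability $1/(2n)$, we obtain $\norm{(\widehat H-H)_{S\times S}}\leq\eta$ for all these sets. We can then find a symmetric $H_0$ with zero diagonal such that $\norm{H_0}\leq2$ and $\norm{(\widehat H-H_0)_{S\times S}}\leq2\eta$ for all $|S|\leq p$. With the larger sketch, use the entrywise bounds $\eta/p$ and $2\eta/p$ instead.

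Proposition~\ref{prop:pave} paves $H_0$ to norm $\eps/2$ with $O(\eps^{-4})$ sets. The difference $H-H_0$ has norm at most $3$, and its principal submatrices of size at most $p$ have norm at most $3\eta$. By Corollary~\ref{cor:random-paving}, an independent random partition into $O(\eps^{-2})$ sets paves it to norm $\eps/2$, except with probability $2n\ee^{2-p}$. Return the common refinement.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by hiding many clusters of about $\log n$ weakly correlated columns. The construction resembles the spiked models of sparse principal component analysis~\cite{BR13}. A small sketch leaves most cluster memberships uncertain, so any large selection takes too many columns from some cluster.

\subsection{The hard instance}

Define the constants
$$
a=\frac{c}{112Q^2},\qquad D=4Q^2\log\frac2a,\qquad K=7D,\qquad\theta=\frac cK,\qquad c'=\frac{\theta}{100D}.
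$$
Let $\ell=\log n$, $N=\lceil n/\ell\rceil$, $\rho=D/\ell$, and $h=\lceil Q^2/\rho\rceil$. For large $n$, we have $\rho\leq1/2$ and $h\leq2Q^2\ell/D$.

Draw labels $b(1),\dots,b(n)$ independently and uniformly from $\{1,\dots,N\}$. Let $U$ be an independent, uniformly random $m\times(n+N)$ matrix with orthonormal columns, where $m=n^3$. The columns of $A$ are
$$
a_i=U\bigl(\sqrt{1-\rho}\,e_i+\sqrt\rho\,e_{n+b(i)}\bigr).
$$
They are unit vectors. Two of them have inner product $\rho$ if their labels coincide, and zero otherwise.

Let $\mathcal E$ be the event that no label occurs more than $6\ell$ times. The Chernoff bound gives $\Prob(\mathcal E^c)\leq n^{-3}$. On $\mathcal E$, we have $\norm{A}^2\leq1+6D\leq K$. If $\tau$ contains $h$ indices with the same label, then $\norm{A_\tau}^2\geq1+(h-1)\rho>Q^2$.

\subsection{Reduction to Gaussian data}

Fix the algorithm's random choices. We may assume that it makes exactly $k=\lfloor c'\ell^2\rfloor$ queries and that they are orthonormal. Given the labels and the previous vectors $\omega_j^TU$, the law of $U$ is invariant under orthogonal maps that fix the previous queries. By induction, the $k$ vectors $\omega_j^TU$ have the law of the first $k$ rows of $U$, independently of the labels.

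Jiang~\cite[Thm.~1]{Jia06} proved that a block of a Haar orthogonal $m\times m$ matrix with both dimensions $o(\sqrt m)$, multiplied by $\sqrt m$, is within $o(1)$ in total variation of a standard Gaussian matrix. At a cost of $o(1)$ in probability, we may therefore assume that $\tau$ is a function of
$$
y_i=\sqrt{1-\rho}\,g_i+\sqrt\rho\,z_{b(i)},\qquad i=1,\dots,n,
$$
where all $g_i$ and $z_b$ are independent standard Gaussian vectors in $\R^k$. Let $\mathcal D$ denote the collection of all $y_i$ and $z_b$. Given $\mathcal D$, the set $\tau$ is fixed and the labels are independent. Write $P_{ib}=\Prob\{b(i)=b\mid\mathcal D\}$.

\subsection{Most labels remain uncertain}

The mutual information between $b(i)$ and $y_i$, given the vectors $z_b$, is at most the expected relative entropy of $N(\sqrt\rho\,z_{b(i)},(1-\rho)I)$ with respect to $N(0,(1-\rho)I)$. That is,
$$
\E\sum\nolimits_bP_{ib}\log(NP_{ib})\leq\frac{k\rho}{2(1-\rho)}\leq k\rho .
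$$
Call $(i,b)$ \emph{heavy} if $P_{ib}>N^{-1/2}$, and \emph{light} otherwise. Since $x\log x\geq-1$, the light terms of the last sum total at least $-1$. For large $n$, it follows that
$$
\E\sum_{\text{heavy }(i,b)}P_{ib}\leq\frac{2n(k\rho+1)}{\log N}\leq0.03\,\theta n .
$$
By Markov's inequality, except with probability $0.12+n^{-2}$, the heavy pairs have total mass at most $\theta n/4$ and $\Prob(\mathcal E^c\mid\mathcal D)\leq1/n$. Fix data with these two properties, and suppose $|\tau|\geq\theta n$.

Let $\mu_b$ be the sum of $P_{ib}$ over light pairs with $i\in\tau$. Then $\sum_b\mu_b\geq3\theta n/4$. Each $\mu_b$ is at most the conditional mean size of cluster $b$, which is at most $6\ell+1\leq7\ell$. The labels with $\mu_b<\theta\ell/4$ contribute at most $\theta n/2$ to the sum. Hence at least $\theta n/(28\ell)$ labels satisfy $\mu_b\geq\theta\ell/4\geq2ah$.

\subsection{Some cluster is overrepresented}

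Fix such a label $b$. Since $N^{-1/2}\leq a$ for large $n$, we can greedily form $h$ disjoint subsets of $\tau$, each with mass $\sum_iP_{ib}$ between $a$ and $2a$. Each subset contains an index labeled $b$ with conditional probability at least $1-\ee^{-a}\geq a/2$, and these events are independent. The count $X_b=|\{i\in\tau:b(i)=b\}|$ therefore satisfies
$$
\Prob\{X_b\geq h\mid\mathcal D\}\geq(a/2)^h\geq n^{-1/2}.
$$
Occupancy counts of independently placed balls are negatively associated, even when the balls have different distributions~\cite{DR98}. Thus
$$
\Prob\{X_b<h\text{ for all }b\mid\mathcal D\}\leq(1-n^{-1/2})^{\theta n/(28\ell)}=o(1).
$$
The algorithm succeeds on the random instance with probability at most $0.12+o(1)$. The same bound holds after conditioning on $\mathcal E$, so some matrix with $\norm{A}^2\leq K$ has success probability at most $1/4$. \qed

\section{Future Directions}\label{sec:future}

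The optimal sketch has order $\log^2n$ rows, but our polynomial-time decoder uses order $\log^3n$. We do not know whether this difference is necessary. Sparse principal component analysis exhibits a similar gap between statistical and known computational thresholds~\cite{BR13}, which suggests that it may be.

Theorem~\ref{thm:lower} concerns linear combinations of the rows. It does not cover algorithms that can also form products $Ax$, and it gives no lower bound for Theorem~\ref{thm:anderson}. Finally, our constants are very large, and the decoder builds an $n\times n$ model. A practical method would need to work in memory comparable to the size of the sketch.

\appendix

\section{Proof of the Restriction Inequality}\label{app:restrict}

We prove Theorem~\ref{thm:restrict}. A random vector supported on $\sigma$ has Walsh coefficients that are sparse up to a small remainder, with sparsity bounded by their degree. We track the degree along a matrix exponential. Treating degree as a particle number is standard in quantum probability~\cite{Mey93}. The exponential weight is in the spirit of Combes and Thomas~\cite{CT73}, and varying it in time follows Gross~\cite{Gro75}.

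\subsection{Walsh coefficients}

Let $\xi_i$ be the indicator of $i\in\sigma$, and let $R=\diag(\xi_1,\dots,\xi_n)$. Put $\chi_i=(\xi_i-\delta)/\sqrt{\delta(1-\delta)}$. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis for the functions of $\sigma$. Define also
$$
\varphi_i=\xi_i/\sqrt\delta=\sqrt\delta+\sqrt{1-\delta}\,\chi_i .
$$
Let $\mathcal H$ be the space of $\R^n$-valued functions $x$ of $\sigma$ with $Rx=x$, with inner product $\E\ip{x}{x'}$. The vectors $\varphi_i\chi_Se_i$ with $i\notin S$ form an orthonormal basis of $\mathcal H$. If
$$
x=\sum\nolimits_{i\notin S}y(i,S)\,\varphi_i\chi_Se_i ,
$$
then $x=\sum_S\chi_S(u_S+w_S)$, where
$$
u_S=\sqrt{1-\delta}\sum_{i\in S}y(i,S\setminus\{i\})\,e_i
\quad\text{and}\quad
w_S=\sqrt\delta\sum_{i\notin S}y(i,S)\,e_i .
$$
In particular, $\norm{u_S}_0\leq|S|$.

Fix $\rho\in[1,\ee]$, and put
$$
\Phi=\sum\nolimits_{i\notin S}\rho^{|S|}y(i,S)^2
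\quad\text{and}\quad
\Psi=\sum\nolimits_{i\notin S}|S|\,\rho^{|S|}y(i,S)^2 .
$$
Let $z\in\mathcal H$ have coefficients $\rho^{|S|}y(i,S)$. Then $z=\sum_S\chi_S\,\rho^{|S|-1}(u_S+\rho w_S)$. Parseval's identity and~\eqref{eq:hyp} give
\begin{align}
\E\ip{z}{Mx}
&=\sum\nolimits_S\rho^{|S|-1}\ip{u_S+\rho w_S}{M(u_S+w_S)}\notag\\
&\leq\sum\nolimits_S\rho^{|S|-1}\bigl[(\alpha+\beta|S|)\norm{u_S}^2+\gamma\norm{w_S}^2\bigr]\notag\\
&=(1-\delta)\bigl[(\alpha+\beta)\Phi+\beta\Psi\bigr]+\gamma\delta\rho^{-1}\Phi\notag\\
&\leq(\alpha+\beta+\gamma\delta)\Phi+\beta\Psi .\label{eq:form}
\end{align}

\subsection{The differential inequality}

Fix an index $j$. For $0\leq s\leq1/(2\beta)$, take
$$
x(s)=\exp(sRMR)\,Re_j\in\mathcal H
\quad\text{and}\quad
\rho(s)=\ee^{1-2\beta s}.
$$
Then $x'=RMx$. Since $Rz=z$, differentiation and~\eqref{eq:form} yield
$$
\Phi'(s)=-2\beta\Psi+2\E\ip{z}{Mx}\leq2(\alpha+\beta+\gamma\delta)\Phi(s).
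$$
At $s=0$, the only nonzero coefficient is $y(j,\emptyset)=\sqrt\delta$, so $\Phi(0)=\delta$. At $s=1/(2\beta)$, we have $\rho=1$, so $\Phi=\E\norm{x}^2=\E[\xi_j\exp(RMR/\beta)_{jj}]$. Integrate the inequality and sum over $j$ to obtain
$$
\E\trace\exp(M_{\sigma\times\sigma}/\beta)\leq\delta n\exp\bigl((\alpha+\beta+\gamma\delta)/\beta\bigr).
$$
Markov's inequality finishes the proof. \qed

\section{A Random Walk for Spread Signs}\label{app:walk}

We prove Theorem~\ref{thm:signs} by modifying the walk reported by Bansal~\cite{Ban27}, which simplifies the algorithms of~\cite{EJ26,Kat26,SY26}. The reserves, the potential, the curved step, and the trace count come from that work. We change the walk so that the fractional signs move as a martingale, apart from one small final jump, and so that almost all directions remain available. The covariance condition is the one from Bansal's sub-isotropic rounding~\cite{Ban19}.

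Zero vectors receive independent uniform signs, so assume every $v_i\neq0$. The hypothesis gives $\norm{v_i}\leq1$. Set
$$
P_i=v_iv_i^T,\qquad L=400/\eps^2,\qquad t=3\sqrt L+1\leq61/\eps .
$$
Below, $\poly$ denotes a quantity bounded by a fixed polynomial in $n/\eps$.

\subsection{States}

A state consists of a set $J$ of live indices, a point $x\in[-1,1]^n$, and reserves $r_i\geq0$. Outside $J$, we have $x_i=\pm1$ and $r_i=0$. Inside $J$, we have $|x_i|<1$. Define
$$
M_\pm=\sum\nolimits_i(r_i\pm x_i)P_i\quad\text{and}\quad G_\pm=(tI-M_\pm)^{-1}.
$$
For $i\in J$, define the scalars
$$
\psi_i=\sqrt{1-x_i^2},\qquad u_i=r_i/\psi_i,\qquad a_i=v_i^T(G_++G_-)v_i,\qquad s_i=u_i-La_i .
$$
The state is \emph{admissible} if $M_\pm\prec tI$, all $s_i$ are positive, and
$$
\Phi=\sum\nolimits_{i\in J}1/s_i\leq n^2 .
$$
An admissible state with $J=\emptyset$ gives signs with the required norm bound.

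Start with all indices live, $x=0$, and $r_i=\sqrt L\norm{v_i}^2+1/n$. Then $M_\pm\preceq(\sqrt L+1)I$, so $a_i\leq\norm{v_i}^2/\sqrt L$ and $s_i\geq1/n$. This state is admissible.

\subsection{Freezing}

Before each move, apply the following rules as long as possible.
\begin{enumerate}
\item If $r_i\geq2$, replace $x_i$ by a random sign with mean $x_i$.
\item If $i$ is live and $1-|x_i|\leq\min\{\eps,r_i\}$, replace $x_i$ by the nearest sign.
\end{enumerate}
In either case, set $r_i=0$ and remove $i$ from $J$. The change in $x_i$ is at most the old reserve, so $M_\pm$ and $G_\pm$ can only decrease in the semidefinite order. Thus the state stays admissible and $\Phi$ does not increase.

Suppose neither rule applies to a live index, and recall that $\psi_i^2\geq1-|x_i|$. If $1-|x_i|>\eps$, then $\psi_i>\sqrt\eps$ and $u_i<2/\psi_i$. Otherwise $\psi_iu_i<1-|x_i|$, so $u_i<\psi_i$. Since $u_i\geq s_i\geq n^{-2}$, both cases give
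\begin{equation}\label{eq:live}
n^{-2}\leq u_i\leq2/\sqrt\eps\quad\text{and}\quad\psi_i\geq\min\{\sqrt\eps,n^{-2}\}.
\end{equation}

\subsection{A large space of descent directions}

For $h=(\dot x,\dot u)\in\R^J\times\R^J$, consider the path
\begin{equation}\label{eq:path}
x_i(\zeta)=x_i+\zeta\dot x_i,\qquad r_i(\zeta)=r_i+\zeta\dot r_i-\tfrac12\zeta^2\lambda_i\qquad(i\in J),
\end{equation}
where
$$
\dot r_i=\psi_i\dot u_i-\frac{x_iu_i}{\psi_i}\dot x_i
\quad\text{and}\quad
\lambda_i=\frac14\Bigl(\frac{u_i\dot x_i^2}{\psi_i^3}+\frac{\psi_i\dot u_i^2}{u_i}\Bigr).
$$
Dots denote derivatives at $\zeta=0$, consistently with the notation $\dot u_i$. With sums over $J$, put
$$
\mu_i=s_i^{-2},\qquad Z_\pm=\sum\nolimits_i(\dot r_i\pm\dot x_i)P_i,\qquad X_\pm=L\,G_\pm\Bigl(\sum\nolimits_i\mu_iP_i\Bigr)G_\pm .
$$
Let $w_i=v_i^T(X_++X_-)v_i>0$, and define two quadratic forms in $h$:
$$
Q(h)=\sum\nolimits_\pm\trace(X_\pm Z_\pm G_\pm Z_\pm)
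\quad\text{and}\quad
N(h)=\sum\nolimits_iw_i\lambda_i .
$$
The form $Q$ is positive semidefinite. The form $N$ is diagonal and positive definite.

Impose the $|J|$ linear conditions $\dot s_i=0$, that is, $\dot u_i=L\dot a_i$. Then $\dot\Phi=0$ and $\ddot\Phi=\sum_i\mu_i(L\ddot a_i-\ddot u_i)$. Differentiating the inverses twice gives
\begin{equation}\label{eq:second-a}
L\sum\nolimits_i\mu_i\ddot a_i=2Q-N .
\end{equation}
Differentiating $r_i=\psi_iu_i$ twice gives
\begin{equation}\label{eq:second-u}
-\ddot u_i=\frac{\lambda_i}{\psi_i}-\frac{u_i\dot x_i^2}{\psi_i^4}-\frac{2x_i\dot x_i\dot u_i}{\psi_i^2}
\leq\frac{\lambda_i}{\psi_i}-\frac{u_i\dot x_i^2}{2\psi_i^4}+\frac{2\dot u_i^2}{u_i}
=-\frac{\lambda_i}{\psi_i}+\frac{5\dot u_i^2}{2u_i}.
\end{equation}
Next, $\dot a_i=\sum_\pm v_i^TG_\pm Z_\pm G_\pm v_i$, so Cauchy--Schwarz yields
$$
\dot a_i^2\leq a_i\sum\nolimits_\pm v_i^TG_\pm Z_\pm G_\pm Z_\pm G_\pm v_i .
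$$
Since $\dot u_i=L\dot a_i$ and $La_i\leq u_i$, we get $\sum_i\mu_i\dot u_i^2/u_i\leq Q$. Together with~\eqref{eq:second-a} and~\eqref{eq:second-u}, this shows that
\begin{equation}\label{eq:descent}
\ddot\Phi\leq5Q-N-\sum\nolimits_i\mu_i\lambda_i/\psi_i .
\end{equation}

The diagonal entries of $Q$ at $\dot x_i$ and $\dot u_i$ are at most $(1+u_i/\psi_i)^2w_ia_i$ and $\psi_i^2w_ia_i$, respectively. Using $a_i\leq u_i/L$ and~\eqref{eq:live}, we find
$$
\trace(5N^{-1/2}QN^{-1/2})\leq\frac{20}L\sum_{i\in J}\psi_i\bigl[(\psi_i+u_i)^2+u_i^2\bigr]
\leq\frac{20}{L}\Bigl(2+\frac{12}\eps\Bigr)|J|\leq0.7\,\eps|J| .
$$
Hence $5Q\leq N$ on a subspace of codimension at most $0.7\eps|J|$. Intersect it with the conditions $\dot s_i=0$ to obtain a subspace $V$ with
$$
\dim V>(1-\eps)|J| .
$$
By~\eqref{eq:live}, \eqref{eq:descent}, and $\mu_i\geq u_i^{-2}$, every unit vector in $V$ has $\dot\Phi=0$ and $\ddot\Phi\leq-1/\poly$.

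\subsection{Choosing the move}

We claim that there is a symmetrically distributed random unit vector $h\in V$ for which $\Sigma=\E\dot x\dot x^T$ satisfies
\begin{equation}\label{eq:cov}
(1-\eps)\Sigma\preceq\diag(\Sigma).
\end{equation}
To see this, minimize $\lambda_{\max}((1-\eps)\Sigma-\diag(\Sigma))$ over positive semidefinite matrices $U$ with trace one and range in $V$, where $\Sigma$ is the $\dot x$ block of $U$. If the minimum were positive, the minimax theorem would give a matrix $H\succeq0$ such that
$$
\dot x^T\bigl((1-\eps)H-\diag(H)\bigr)\dot x>0\quad\text{for all nonzero }h\in V .
$$
Delete the zero rows and columns of $H$ and rescale it to have unit diagonal. Its trace is then at most $|J|$, so at most $(1-\eps)|J|$ eigenvalues exceed $1/(1-\eps)$. The displayed form cannot be positive on a space of larger dimension, which is a contradiction.

Given a minimizer $U$, choose a unit eigenvector with probability equal to its eigenvalue, and multiply it by a random sign. This proves the claim. The algorithm draws $h$ in this way and follows~\eqref{eq:path} for a fixed time $\zeta$. It is enough to achieve~\eqref{eq:cov} up to an additive term $\zeta I$.

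To control the step, note that $\norm{G_\pm^{1/2}v_i}^2\leq a_i\leq1$. By~\eqref{eq:live}, the matrix
$$
\Delta_\pm(\zeta)=G_\pm^{1/2}\bigl(M_\pm(\zeta)-M_\pm\bigr)G_\pm^{1/2}
$$
is a quadratic polynomial in $\zeta$ that vanishes at zero and has coefficients of norm at most $\poly$. We have $G_\pm(\zeta)=G_\pm^{1/2}(I-\Delta_\pm(\zeta))^{-1}G_\pm^{1/2}$. So, for $|\zeta|\leq1/\poly$, the inequalities $M_\pm\prec tI$ persist, each $\psi_i$ and $s_i$ keeps at least half its value, and the third derivative of $\Phi$ is at most $\poly$ in magnitude.

For a sufficiently small inverse-polynomial $\zeta$, every move therefore lowers $\Phi$ by at least $\zeta^2/\poly$ and preserves admissibility. The walk reaches $J=\emptyset$ after at most $\poly/\zeta^2$ moves.

\subsection{The distribution of the signs}

Fix a nonempty set $W$ and signs $z_i$, and consider
$$
F=\ee^{\eps|W\cap J|}\prod_{i\in W}(1+\eps+z_ix_i)^{1-\eps}.
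$$
The first freezing rule does not increase $F$ in expectation, because each factor is concave. The second rule multiplies one factor of the product by at most $1+\eps/2$, and the drop in $|W\cap J|$ compensates for this.

For a move, let $g_i=(1-\eps)z_i/(1+\eps+z_ix_i)$ for $i\in W\cap J$, and let $g_i=0$ otherwise. The linear term in Taylor's formula has mean zero, and $1+\eps+z_ix_i\geq\eps$. By~\eqref{eq:cov} with its additive tolerance, the conditional expectation satisfies
$$
\frac{\E F(\zeta)}{F(0)}\leq1+\frac{\zeta^2}2\Bigl(g^T\Sigma g-\frac{g^T\diag(\Sigma)g}{1-\eps}\Bigr)+\poly\cdot\zeta^3\leq1+\poly\cdot\zeta^3 .
$$
There are at most $\poly/\zeta^2$ moves. For a small enough inverse-polynomial $\zeta$, which does not depend on $W$, their combined effect is a factor of at most $\ee^\eps$. Comparing the initial and final values of $F$ gives
$$
\Prob\{x_i=z_i\text{ for all }i\in W\}
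\leq\ee^\eps\left[\ee^\eps\Bigl(\frac{1+\eps}{2+\eps}\Bigr)^{1-\eps}\right]^{|W|}
\leq\Bigl(\frac{\ee^{4\eps}}2\Bigr)^{|W|}.
$$
This proves Theorem~\ref{thm:signs}. \qed

\end{document}
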